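# A Constant-Factor Approximation for Adversarial Task Assignment with Replication

Claude

*Autonomous unpublished manuscript*

## Abstract

A requester who expects some workers to be attacked can protect a valuable task by giving it to several of them. Such replication consumes capacity and budget, and an attacker who sees the assignment will exploit the way in which the copies overlap. For tasks of unequal utility, the methods proposed for this problem forbid replication, take exponential time, or are heuristics.

We give a randomized polynomial-time algorithm which, with probability at least 0.99, comes within an absolute constant factor of the optimal assignment. The constant is large, but it does not depend on the task utilities, the worker proficiencies and capacities, the budget, or the number of attacked workers. We assume that attacked workers return nothing and that a worker's proficiency is the same on all tasks. The result holds when one successful worker completes a task. It also holds for weighted majority voting on binary labels when proficiencies are at least 1/2.

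## 1 Introduction

Redundancy is the standard protection against unreliable workers in distributed computing, robotics and crowdsourcing. When failures are independent, the fate of a task depends only on the workers who hold it. When an adversary chooses the failures after seeing the assignment, the tasks can no longer be considered separately, since a few workers may hold all copies of many of them.

Hajaj and Vorobeychik [6] modeled this situation as a Stackelberg game. A defender assigns $m$ tasks to $n$ workers, making at most $B$ assignments, and an attacker then disables $\tau$ workers. For tasks of unequal utility, they showed that replication can help and that the problem is strongly NP-hard even without it. They proposed a heuristic for replication, and left the case $B>m$ open.

We show that the whole problem has a randomized polynomial-time constant-factor approximation, for every $B$ and every $\tau$ (Theorem 1). The comparison is with the best replicated assignment under the same capacities, budget and number of attacks. The theorem covers tasks that are completed by any one successful worker, and binary tasks decided by a weighted majority of workers with proficiency at least 1/2. The factor we prove is $2^{21}$, and we have not tried to optimize it. To our knowledge, no constant factor was known.

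One difficulty is that the defender cannot simulate the attacker. Suppose that tasks have unit utility and each worker is perfectly reliable and holds two tasks. The attacker then seeks $n-\tau$ edges of a graph that span the fewest vertices. A constant-factor approximation for this would give one for Densest $k$-Subgraph [2], which the Exponential Time Hypothesis excludes [11]. Our algorithm therefore never evaluates an assignment.

Our analysis begins by replacing the max-min objective with additive prices on the workers. Next, we introduce a polynomial-size linear program in which a worker receives the most valuable tasks, an evenly spread bundle, or a random bundle. A hypergraph counting argument shows that no assignment beats these three methods by more than a constant factor. Finally, we turn a solution of the program into an assignment that withstands all attacks simultaneously.

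**Related Work.** The closest work is [6] and its predecessor [5], which has a single attacked worker. Schwartz and Tokekar [14] study identical, perfectly reliable workers of unit capacity. They give an exponential-time exact algorithm and a heuristic, conjecture that the heuristic achieves 2/3 of the optimum, and propose heterogeneous workers as future work. We observe in Section 2 that this heuristic has no constant guarantee. Li, Gao and Reiter [10] use combinatorial packings to place replicas of identical objects against worst-case failures. They prove competitive bounds and compare their placements with random ones.

A second line of research is robust submodular maximization. For selecting $k$ elements, Orlin, Schulz and Udwani [12] obtain a constant factor against $o(\sqrt k)$ deletions, and Bogunovic et al. [1] against $o(k)$ deletions. Zhou et al. [16] let each robot select an action, with a guarantee that depends on curvature and on the number of attacks. These objectives are more general than ours. Our guarantee, in exchange, holds even when almost all workers are attacked.

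With perfect workers and unit tasks, our problem asks for an optimal disperser: a bipartite graph in which every $n-\tau$ workers have many neighbors. Radhakrishnan and Ta-Shma [13] determine the degree that dispersers need up to a constant factor. That does not suffice here, since a constant factor in the degree can change the number of neighbors polynomially. Janzer, Sudakov and Tomon [7] study the related question of small subgraphs with prescribed average degree.

Several of our tools are classical. Proposition 1 uses fractional subadditivity (see [4]). The threshold $\lambda$ in our program comes from the dual of the attacker's problem in [6]. Proposition 2 is an application of iterative relaxation to generalized assignment [15, 9]. Proposition 3 is a multigraph version of the theorems of Kővári, Sós and Turán [8] and Erdős [3], and Proposition 7 is a weighted form of the usual union bound for random dispersers.

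## 2 Model

There is a set $W$ of $n$ workers and a set $T$ of $m$ tasks with utilities $u_1\ge\dots\ge u_m>0$. Worker $w$ has proficiency $p_w\in(0,1]$ and capacity $c_w\le m$. Workers and tasks are listed explicitly, and all numbers are rational. We write $u(S)=\sum_{t\in S}u_t$, and similarly for other vectors. Let $U(c)=u_1+\dots+u_c$.

An *assignment* $s$ gives each worker a bundle $T_w\subseteq T$, subject to $|T_w|\le c_w$ and $\sum_w|T_w|\le B$. Bundles may overlap. The attacker sees $s$ and disables $\tau<n$ workers, who return nothing. Put $r=n-\tau$. A task whose surviving workers form the set $X$ succeeds with probability $\varphi(X)$, where $\varphi(\emptyset)=0$. The defender obtains

$$u_{def}(s)=\min_{R\subseteq W,\ |R|=r}\ \sum_{t\in T}u_t\,\varphi(\{w\in R:t\in T_w\}).$$

Let $\mathrm{OPT}=\max_s u_{def}(s)$. We consider two rules, with independent worker outcomes in both.

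* **Completion.** One successful worker suffices, so $\varphi(X)=1-\prod_{w\in X}(1-p_w)$.
* **Voting.** Labels are binary and all $p_w\ge1/2$. The surviving workers decide by a majority with nonnegative weights, and a fair coin or a designated survivor breaks ties.

Both rules reduce to one objective. For $R\subseteq W$, define

$$f(R)=\sum_{t}u_t\min\Big\{1,\sum_{w\in R:\,t\in T_w}p_w\Big\}=\min_{S\subseteq T}\Big\{u(S)+\sum_{w\in R}p_w\,u(T_w\setminus S)\Big\},\tag{1}$$

and let $\mathrm{val}(s)=\min_{|R|=r}f(R)$. The function $f$ is monotone and submodular, with $f(\emptyset)=0$.

Under completion, $\varphi(X)$ lies between $(1-1/e)\min\{1,p(X)\}$ and $\min\{1,p(X)\}$. Under voting, $\varphi(X)\ge1/2$ for nonempty $X$, since it equals $1/2$ when all proficiencies are $1/2$ and is nondecreasing in each. For voting we therefore replace every $p_w$ by 1, in (1) and in everything that follows. In both cases,

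$$\tfrac12\,\mathrm{val}(s)\le u_{def}(s)\le \mathrm{val}(s).\tag{2}$$

Uniform replication does not give a constant factor. Take perfect workers of unit capacity, $u_t=1/t$, $B=n$ and $\tau=n/2$, with $n$ sufficiently divisible. If the workers are split evenly among the best $j$ tasks, the attacker destroys the first $\lfloor j/2\rfloor$ and leaves utility at most 1. A split proportional to utility preserves at least $\frac12\ln m$. The heuristic of [14] considers only even splits, so this disproves its conjectured guarantee.

Sections 3–6 work at a fixed scale. We show that if some assignment has value at least 320, then we can construct one of value at least $2^{-10}$. The algorithm then searches over scales.

## 3 Worker prices

We start by attaching a *price* $a_w\ge0$ to each worker, which measures how much the defender relies on it. The *demand* of $w$ is $d_w=a_w/(2p_w)$. A set of tasks $S$ *captures* $w$ if $u(T_w\setminus S)<d_w$. Let $\mathrm{low}(a)$ be the sum of the $r$ smallest prices.

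**Proposition 1.** *If $\mathrm{val}(s)\ge320$, there are prices with $\mathrm{low}(a)\ge40$ and the following property.*

**(P)** *If $u(S)\le40$, the workers captured by $S$ have total price at most $2u(S)$.*

*Proof.* Call $R\subseteq W$ *cheap* if $f(R)\le160$. Consider maximizing $\mathrm{low}(a)$ over $a\ge0$, subject to $a(R)\le f(R)$ for all cheap $R$. Suppose that the optimum is $Z<40$. Note that $\mathrm{low}(a)$ is the minimum of $\sum_w y_wa_w$ over $y\in[0,1]^W$ with $y(W)=r$. By linear programming duality, there are such a $y$ and weights $z_R\ge0$ on cheap sets with

$$\sum_{R\ni w}z_R\ge y_w\quad\text{for all }w,\qquad \sum_R z_Rf(R)=Z.$$

Let $A=\{w:y_w\ge1/2\}$. Order $A$, and let $g_w$ be the marginal contribution of $w$ to its predecessors. Then $g(A)=f(A)$, and submodularity gives $g(R\cap A)\le f(R)$. Hence $Z\ge\sum_{w\in A}y_wg_w\ge f(A)/2$.

Put $Y=y(W\setminus A)$, so that $|A|+Y\ge r$. We grow a set $D\subseteq W\setminus A$, starting from the empty set. As long as $|D|<Y$,

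$$\sum_R z_R\,|R\setminus(A\cup D)|\ge Y-|D|/2>Y/2.$$

Thus some cheap $R$ contains $j\ge1$ workers outside $A\cup D$ and has $f(R)\le2Zj/Y$. Add these workers to $D$. The sets used before the last step have total $f$-value at most $2Z$, and the last has value at most 160. At the end, $|A\cup D|\ge r$ and $f(A\cup D)\le4Z+160<320$, a contradiction.

So some feasible $a$ has $\mathrm{low}(a)\ge40$. This remains true after capping all prices at 40.

Now let $u(S)\le40$. We show by induction on $|R|$ that every set $R$ of captured workers has $a(R)\le2u(S)$. By (1), $f(R)\le u(S)+a(R)/2$. The induction hypothesis and the cap give $a(R)\le2u(S)+40$. So $f(R)\le100$, and $R$ is cheap. Therefore $a(R)\le f(R)\le u(S)+a(R)/2$, as required. ∎

Lowering prices preserves (P), since it also lowers demands.

## 4 Assignment plans

A plan specifies each worker's price, bundle size and method of selection, without naming the tasks. We first group the tasks by utility.

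**Blocks.** Let $b$ be the largest integer in $[0,m]$ with $U(b)<1$. If $b=0$, put $H=\emptyset$ and $L=0$, and form no blocks. Otherwise, cut the tasks $b+1,\dots,m$ into consecutive blocks $Q_0,Q_1,\dots$, where $Q_i$ is the shortest run of utility at least $2^{i+1}$. When the remaining tasks do not suffice, they form the last block $Q_L$, which may be empty. The *head* is $H=\{1,\dots,b\}\cup Q_0$.

For $1\le i\le L$, let $\theta_i$ be the smallest utility in $Q_{i-1}$. Tasks in $Q_i$ and in later blocks have utility at most $\theta_i$. Every task in a block has utility at most $u_b<1/b$. Consequently,

$$u(H)<4,\qquad 2^i\le u(Q_{i-1})<2^i+1,\qquad u(Q_i)<2^{i+1}+1,\qquad 2^L\le m.$$

Where an optimal assignment uses $Q_i$, we will use the more valuable tasks of $Q_{i-1}$.

A *pattern* is a vector $\sigma=(k_1,\dots,k_L)$ of nonnegative integers whose *size* $k=\sum_ik_i$ lies in $[1,b]$. Define

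$$\kappa_\sigma=32\prod_i(2k\theta_i)^{k_i},\qquad K_\sigma=32\,k^k\prod_i\frac{2^{ik_i}}{k_i!},\qquad q_i=2^{-i-6}.$$

There are two kinds of *resources*. Each pattern $\sigma$ of size at most $L$ is a resource with limit $K_\sigma$. Each level $i\in\{1,\dots,L\}$ is a resource with limit 8. The number of pattern resources is at most $\binom{2L}{L}\le m^2$.

**Options.** Fix a power of two $\lambda\in[1/n,1]$. A worker $w$ may be *idle*, with price and size zero. Each of its other options has a size at most $c_w$ and a price $a$ that is a power of two in $[1/n,\lambda]$. Writing $d=a/(2p_w)$, these options are as follows.

1. A **top** option has size $c$ with $U(c)\ge\max\{1,d\}$. It uses no resource.
2. A **spread** option has a pattern $\sigma$ of size $k\le L$, and its own size is $k$. It requires $a\le\kappa_\sigma$, and $d\le\theta_i$ whenever $k_i>0$. It puts load $a$ on resource $\sigma$.
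3. A **random** option has a level $i$ and a size $c$, with $2\le c\le b$ and $d\le c\theta_i$. It puts load $a\,q_i^{\,h-\delta}$ on resource $i$, where
$$h=c-\Big\lfloor\frac{d}{3\theta_i}\Big\rfloor,\qquad \delta=\frac{a}{256\,\theta_i}.$$

For a random option, $h\ge2c/3$, so $h\ge2$. Also $\delta\le c/128\le h/2$. Thus

$$h-\delta\ge1.\tag{3}$$

Let $O_w$ be the set of options of $w$. The linear program $\mathrm{LP}(\lambda)$ is

$$\begin{aligned}
\max_{x\ge0}\quad&\textstyle\sum_o \mathrm{price}(o)\,x_o-\tau\lambda\\
\text{s.t.}\quad&\textstyle\sum_{o\in O_w}x_o=1&&\text{for every worker }w,\\
&\textstyle\sum_o\mathrm{size}(o)\,x_o\le B,\\
&\textstyle\sum_{o\text{ using }\rho}\mathrm{load}(o)\,x_o\le\mathrm{limit}(\rho)&&\text{for every resource }\rho.
\end{aligned}$$

The objective is a lower bound on the price that survives an attack. The resource constraints control the overlap between bundles. In the program, loads of random options are rounded down to rationals with relative error at most 1%. The program then has polynomial size.

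**Proposition 2.** *If $\mathrm{LP}(\lambda)$ has value at least 10, we can choose one option per worker in polynomial time so that:*

* *the total size is at most $B$, and $\mathrm{low}(a)\ge9$;*
* *every pattern $\sigma$ has load at most $K_\sigma+4\kappa_\sigma$;*
* *every level has unrounded load at most 9.*

*Proof.* Compute an optimal vertex, fix the variables equal to 0 or 1, and delete every resource constraint that has at most four unfixed variables. Repeat until nothing changes. The objective never decreases.

Suppose that $F$ fractional variables remain. They occur in at most $F/2$ worker constraints. Since an option uses at most one resource, they occur in at most $F/5$ remaining resource constraints. At a vertex, therefore, $F\le F/2+F/5+1$, which gives $F\le3$. So at most one worker is fractional. Making it idle preserves the budget and loses at most $\lambda\le1$. All prices are at most $\lambda$, so $\mathrm{low}(a)\ge a(W)-\tau\lambda\ge9$.

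Each limit is exceeded by the loads of at most four options. A spread option has load at most $\kappa_\sigma$. By (3), a random option has load at most $1/128$, and $8/0.99+4/128<9$. ∎

We call such a choice of options a *plan*.

One case needs no plan. A *direct assignment* is a feasible assignment in which each of $\tau+1$ workers $w$ holds a prefix $\{1,\dots,c\}$ with $p_wU(c)\ge1$, where $c$ may depend on $w$. Its value is at least 1, because one of these workers survives. To find one, compute the least such $c\le c_w$ for each worker and test whether the $\tau+1$ smallest sizes fit the budget.

## 5 Limits on robustness

We now show that every assignment of large value yields a direct assignment or a good solution of the program. The main tool finds a small set of tasks on which many workers depend. A *box* in an array is obtained by choosing a subset of the indices in each coordinate.

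**Proposition 3.** *Let $N,\ell_1,\dots,\ell_k$ be positive integers, and put $\ell=\ell_1\cdots\ell_{k-1}$. If an $N\ell_1\times\dots\times N\ell_k$ array of nonnegative integers has mean entry $\mu\ge8^{k-1}N^{-1/\ell}$, then some $\ell_1\times\dots\times\ell_k$ box has mean entry at least 1.*

*Proof.* We use induction on $k$. For $k=1$, the entries are integers with sum at least $\ell_1$, so the $\ell_1$ largest have sum at least $\ell_1$.

Let $k\ge2$. If $\mu\ge1$, averaging over all boxes suffices. Otherwise, put $z=\ell_1$ and $\xi=\mu/2$, so that $1/N\le\xi<1$. Choose a uniformly random set $I$ of $z$ indices in the first coordinate. Consider a line in that direction with mean entry $x\ge\xi$, and let $Y$ be its sum over $I$. We claim that

$$\mathbb E\lfloor Y/z\rfloor\ \ge\ \frac1z\,\mathbb E\,(Y-z+1)^+\ \ge\ \frac x\xi\Big(\frac\xi4\Big)^z.\tag{4}$$

The first inequality holds pointwise. If $x\ge1$, the middle term is at least $(zx-z+1)/z\ge x/z\ge x/4^z$, which suffices.

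If $x<1$, the line has sum $D=xNz$ with $z\le D<Nz$. Moving a unit from one entry to another that is smaller by at least two cannot increase $\mathbb E(Y-z+1)^+$. To see this, pair the sets $I$ that contain exactly one of the two positions and use convexity. We may thus assume that all entries are 0 or 1. Since $z\le(4/e)^z$, the middle term is then

$$\frac1z\binom Dz\Big/\binom{Nz}z\ \ge\ \frac1z\Big(\frac xe\Big)^z\ \ge\ \Big(\frac x4\Big)^z\ \ge\ \frac x\xi\Big(\frac\xi4\Big)^z.$$

This proves (4).

Replace each line by the integer $\lfloor Y/z\rfloor$. Lines with $x\ge\xi$ contribute at least $\xi$ to the mean $\mu=2\xi$. By (4), for some $I$ the new $(k-1)$-dimensional array has mean at least

$$(\mu/8)^z\ge8^{k-2}N^{-1/(\ell_2\cdots\ell_{k-1})}.$$

By induction, it has an $\ell_2\times\dots\times\ell_k$ box of mean at least 1. The product of $I$ with that box is the required box. ∎

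Consider an assignment and prices with the following properties: (P) holds, every positive price is a power of two at most 1, and $H$ captures no worker. Call a worker *small* if it has positive price and $|T_w|\le b$.

For a small worker, list $T_w\setminus H$ in order of task index. Its *tail* is the longest suffix of utility less than $d_w$, and its *core* is the rest. The core is nonempty because $H$ does not capture $w$. Any set containing $H$ and the core captures $w$.

The *pattern* of $w$ counts its core tasks in $Q_1,\dots,Q_L$. Its *level* $i$ is the index of the block containing the last core task. If the tail has $g$ tasks, its maximality gives

$$a_w/2\le d_w\le(g+1)\theta_i.\tag{5}$$

Call $w$ *costly* if its tail is empty and $a_w>\kappa_\sigma$ for its pattern $\sigma$. A costly worker cannot use its own pattern as a spread option. Part (c) below shows that such workers are scarce enough to use random options instead.

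**Proposition 4.** *Under these assumptions:*

*(a) The small workers with pattern $\sigma$ have total price at most $K_\sigma$.*

*(b) The small workers with level $i$ and core size $k$ have total price at most $32(2e)^k2^{ik}$.*

*(c) The costly workers with level $i$, core size $k$ and price $a$ have total price at most $12\cdot27^k\,2^{i(k-2\delta)}$, where $\delta=a/(256\theta_i)$.*

*Proof.* We use the following observation twice. Cut a list of tasks, sorted by decreasing utility, into runs of $z$ consecutive tasks. A set with at most one task per run has utility at most the largest utility plus $1/z$ of the total. This holds because a task outside the first run is worth at most the average of the preceding run.

Fix any family of small workers with core size $k\le b$. Cut each of $Q_1,\dots,Q_L$ into runs of $k$ tasks, the last possibly shorter. Color each run by an independent, uniformly random injection into $\{1,\dots,k\}$. A core receives any prescribed distinct colors with probability at least $k^{-k}$. So we can fix a coloring in which the workers whose cores have all $k$ colors carry at least a fraction $k!/k^k\ge e^{-k}$ of the family's price.

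The *signature* of such a worker is $(l_1,\dots,l_k)$, where its core task of color $j$ lies in $Q_{l_j}$. Fix a signature, and let $C_j$ be the set of all tasks of color $j$ in $Q_{l_j}$. Since $\theta_{l_j}<1/k$, the observation gives

$$u(C_j)\le(2^{l_j+1}+2)/k\le3\cdot2^{l_j}/k.$$

If $C_j$ is dealt cyclically into $z$ *cells*, some possibly empty, then each cell has utility at most

$$\theta_{l_j}+\frac{3\cdot2^{l_j}}{kz}.\tag{6}$$

First take $z=2^{l_j}$. One cell of each color, together with $H$, has utility less than 8. By (P), the workers whose cores lie in these cells have total price less than 16. In particular, the total price of the signature is at most

$$32\cdot2^{l_1+\dots+l_k}.\tag{7}$$

A pattern corresponds to $k!/\prod_ik_i!$ signatures. Multiplying (7) by this number and by $k^k/k!$ proves (a). Summing (a) over the patterns of size $k$ supported on $\{1,\dots,i\}$ gives $32(k^k/k!)(2+4+\dots+2^i)^k$, which proves (b).

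For (c), apply the coloring to the family in question and fix a signature that occurs. Rename the colors so that $l_k=i$. Let $\ell_k$ be the largest power of two at most $1/\theta_i$. For $j<k$, let $v_j\ge1$ be the largest power of two at most $1/(k\theta_{l_j})$. By (5), $a\le2\theta_i$. Together with costliness, this gives

$$\ell_k\le\frac{32}a<\prod_{j=1}^k\frac1{2k\theta_{l_j}}<\ell_k\prod_{j<k}v_j.$$

As $32/a$ is a power of two, we can write $32/a=\ell_1\cdots\ell_k$ with powers of two $1\le\ell_j\le v_j$ for $j<k$. Moreover,

$$\ell=\ell_1\cdots\ell_{k-1}<64\theta_i/a=1/(4\delta).$$

Put $N=2^i$ and deal $C_j$ into $N\ell_j$ cells. Form the array that counts, for each choice of one cell per color, the workers of our family and signature whose cores lie in those cells. By (6), the cells of an $\ell_1\times\dots\times\ell_k$ box have utility at most $\sum_j(\ell_j\theta_{l_j}+3/k)\le5$. Adding $H$ and applying (P), the workers in the box have total price less than 18. There are thus fewer than $32/a$ of them, so every such box has mean less than 1.

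The array has $N^k\cdot32/a$ entries. By Proposition 3, the total price of the signature is at most

$$32\cdot8^{k-1}\,2^{i(k-4\delta)}.\tag{8}$$

It is therefore at most the geometric mean of (7) and (8), which is

$$32\cdot8^{(k-1)/2}\,2^{i(k-2\delta)}\prod_j2^{-(i-l_j)/2}.$$

The last product sums to at most $(2+\sqrt2)^k$ over all signatures of level $i$. The coloring loses a further factor of at most $e^k$. Since $32/\sqrt8<12$ and $e\sqrt8\,(2+\sqrt2)<27$, this proves (c). ∎

**Proposition 5.** *If some assignment has value at least 320, then a direct assignment exists, or $\mathrm{LP}(\lambda)$ has value at least 10 for some power of two $\lambda\in[1/n,1]$.*

*Proof.* Take the prices of Proposition 1. Round them down to powers of two, and set those below $1/n$ to zero. Then set to zero the prices of the workers captured by $H$, which total less than 8 by (P). Now $\mathrm{low}(a)\ge20-1-8>10$, and every worker has $u(T_w\setminus H)\ge d_w$.

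Let $\lambda>0$ be the $r$-th smallest price. If $\lambda\ge2$, then $\tau+1$ workers satisfy $p_wU(|T_w|)\ge a_w/2\ge1$, and a direct assignment exists. Otherwise $\lambda\le1$. Cap all prices at $\lambda$, so that $a(W)-\tau\lambda=\mathrm{low}(a)>10$. The assumptions of Proposition 4 now hold.

It remains to give each worker an option of price $a_w$ and size at most $|T_w|$, within the resource limits. Workers of price zero are idle. Other workers with $|T_w|>b$ take the top option of size $|T_w|$. For a small worker with level $i$, core size $k$ and tail size $g$, there are three cases.

1. **The tail is nonempty.** Take the random option of level $i$ and size $k+g$, which (5) permits. We have $h\ge k+g-\lfloor(g+1)/3\rfloor\ge k+g/2$ and $\delta\le(g+1)/128\le g/2$. The load is at most $a_wq_i^k$.
2. **The tail is empty, $k\le L$, and the worker is not costly.** Take the spread option with the worker's own pattern. This is permitted because $d_w\le\theta_i\le\theta_l$ for all $l\le i$.
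3. **The tail is empty, and $k>L$ or the worker is costly.** Here $k\ge2$: we have $L\ge1$, and $k=1$ would give $a_w\le2\theta_i<\kappa_\sigma$. Take the random option of level $i$ and size $k$. It has $h=k$ and $\delta\le1/128$. Its load is $a_wq_i^k2^y$, where $y=(i+6)\delta\le i$.

Proposition 4(a) verifies the pattern limits. Now fix a level $i$. Workers in case 1, and those in case 3 with $y\le k$, have load at most $a_w(2q_i)^k$. By Proposition 4(b), their total load is at most

$$32\sum_{k\ge1}(e/16)^k<6.6.$$

The other workers in case 3 have $k<y\le L$, so they are costly. By Proposition 4(c), those with a given core size $k$ and price $a$ have total load at most

$$12\,(27/64)^k\,2^{y-2i\delta}=12\,(27/64)^k\,2^{12\delta-y}\le13\,(27/64)^k\,2^{-y}.$$

Here $y>2$, and $y$ doubles when $a$ doubles. The sum of $2^{-y}$ over the prices is therefore less than $1/3$. Summing over $k\ge2$ gives a load below $1.4$. The total load on level $i$ is below 8. ∎

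## 6 Robust assignments

We next convert a plan into bundles. Put $\varepsilon=2^{-10}$. Say that $S$ *spoils* $w$ if the new bundle satisfies $u(T_w\setminus S)<d_w/3$. Our aim is that every $S$ with $u(S)\le\varepsilon$ spoils workers of total price at most 8.

A worker with a top option of size $c$ receives $\{1,\dots,c\}$. No such $S$ spoils it, because $U(c)-\varepsilon\ge U(c)/2\ge d_w/2$.

**Proposition 6.** *The workers with spread options can be given bundles of their planned sizes in deterministic polynomial time, so that every $S$ with $u(S)\le\varepsilon$ spoils a total price of at most 2 among them.*

*Proof.* For a nonempty set of tasks $X$, let $\gamma(X)=32\prod_{t\in X}(2|X|u_t)$. For a pattern $\sigma$ of size $k$, let $\mathcal T_\sigma$ be the family of sets consisting of $k_i$ tasks from $Q_{i-1}$ for each $i$. These families are disjoint, and $\gamma(X)\ge\kappa_\sigma$ for $X\in\mathcal T_\sigma$.

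After fewer than $b$ tasks are removed from $Q_{i-1}$, utility at least $2^i-1\ge2^{i-1}$ remains. Summing over ordered choices of distinct tasks, we obtain

$$\sum_{X\in\mathcal T_\sigma}\gamma(X)\ge32(2k)^k\prod_i\frac{2^{(i-1)k_i}}{k_i!}=K_\sigma.$$

The workers using $\sigma$ thus have total price at most $K_\sigma+4\kappa_\sigma\le5\sum_{X\in\mathcal T_\sigma}\gamma(X)$.

Process these workers one at a time. Give each a set $X\in\mathcal T_\sigma$ whose current holders have total price less than $5\gamma(X)$. Such a set exists by the last bound. It can be found by listing at most $n$ members of $\mathcal T_\sigma$, since fewer than $n$ are in use. At the end, each $X$ carries price at most $6\gamma(X)$.

Every task in the bundle of $w$ has utility at least $d_w$, so $S$ spoils $w$ only if it contains the entire bundle. The spoiled price is at most

$$6\sum_{\emptyset\ne X\subseteq S}\gamma(X)\le192\sum_{k\ge1}\frac{(2k\varepsilon)^k}{k!}\le192\sum_{k\ge1}(2e\varepsilon)^k<2.\qquad∎$$

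For a random option of level $i$ and size $c$, deal $Q_{i-1}$ cyclically into $c$ piles. The piles differ in utility by at most the largest task utility, which is below $1/c$. Each pile therefore has utility at least $2^{i-1}/c$. The worker draws one task from each pile, with probability proportional to utility. All draws, for all workers, are independent.

**Proposition 7.** *With probability at least 0.99, every $S$ with $u(S)\le\varepsilon$ spoils a total price of at most 6 among the workers with random options.*

*Proof.* Say that $S$ *hits* a worker of level $i$ if it contains at least $h$ of the worker's tasks. A worker that is not hit keeps at least $\lfloor d_w/(3\theta_i)\rfloor+1$ tasks of utility at least $\theta_i$, so it is not spoiled. Being hit depends only on $S\cap Q_{i-1}$.

Fix $i$ and a nonempty $S\subseteq Q_{i-1}$ with $u(S)\le\varepsilon$. Put $x=9u(S)2^{-i}$, so that $x\le q_i$. For one worker, the probabilities that its draws fall in $S$ sum to at most $2c\,u(S)2^{-i}\le hx/3$. It is therefore hit with probability at most $(hx/3)^h/h!\le x^h$.

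Let $Y$ be the total price of the level-$i$ workers hit by $S$. Put $\beta=\ln(1/x)/(256\theta_i)$, so that $e^{\beta a_w}=x^{-\delta_w}$. Using independence, $e^z-1\le ze^z$, inequality (3), and the load bound of Proposition 2,

$$\ln\mathbb E\,e^{\beta Y}\le\sum_wx^{h_w}(e^{\beta a_w}-1)\le\beta\sum_wa_wx^{h_w-\delta_w}\le9\beta\,\frac x{q_i}=5184\,\beta\,u(S).$$

By Markov's inequality,

$$\Pr[Y>5952\,u(S)]\le e^{-768\beta u(S)}=x^{3u(S)/\theta_i}.$$

Let $j=|S|$ and $x_j=9j\theta_i2^{-i}$, so that $x_j\le x$. Since $z^z$ decreases on $(0,1/e)$, the last bound satisfies

$$x^{3u(S)/\theta_i}=(x^x)^{3j/x_j}\le x_j^{3j}.$$

The block $Q_{i-1}$ has at most $1.5\cdot2^i/\theta_i$ tasks, and hence at most $(13.5e/x_j)^j\le(37/x_j)^j$ subsets of size $j$. Only sizes with $x_j\le q_i$ occur. A union bound over $i$ and $S$ gives failure probability at most

$$\sum_{i\ge1}\sum_{j\ge1}(37q_i^2)^j<0.01.$$

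If no failure occurs, split an arbitrary $S$ with $u(S)\le\varepsilon$ among the blocks. It spoils a total price of at most $5952\,\varepsilon<6$. ∎

We can now state the algorithm. Write $p_{\min}=\min_wp_w$.

> **Algorithm 1: Replicated assignment**
>
> **input:** the workers, the tasks, $B$ and $\tau$
> **return:** an assignment $s$ and an estimate $E$ of OPT
>
> 1. Under voting, replace all proficiencies by 1.
> 2. For each power of two $\Lambda\in[u_mp_{\min}/640,\ U(m)]$, in decreasing order:
>    1. Use the utilities $u_t/\Lambda$, and set $E=2^{-11}\Lambda$.
>    2. If a direct assignment exists, return it with $E$.
>    3. Form the blocks, and solve $\mathrm{LP}(\lambda)$ for every power of two $\lambda\in[1/n,1]$.
>    4. If some value is at least 10, compute a plan by Proposition 2. Construct its top, spread and random bundles, and return them with $E$.
> 3. Return the empty assignment and $E=0$.

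**Theorem 1.** *Consider the completion rule, or the voting rule with proficiencies at least 1/2. For all utilities, proficiencies, capacities, budgets $B$ and $\tau<n$, Algorithm 1 runs in polynomial time and returns a feasible assignment $s$. With probability at least 0.99,*

$$u_{def}(s)\ge2^{-21}\,\mathrm{OPT},$$

*where the attacker sees the realized assignment. The estimate $E$ is computed deterministically and satisfies $E\le\mathrm{OPT}\le2^{21}E$.*

*Proof.* The numbers of scales, thresholds and options are polynomial in the input length. All bundles have their planned sizes, so the capacities and the budget are respected.

Suppose that the algorithm returns at scale $\Lambda$, and measure utility at that scale. A direct assignment has value at least 1. Otherwise, Propositions 6 and 7 show that, with probability at least 0.99, every $S$ with $u(S)\le\varepsilon$ spoils a total price of at most 8.

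On this event, take any set $R$ of $r$ survivors, and let $S$ attain the minimum in (1). If $u(S)>\varepsilon$, then $f(R)>\varepsilon$. If not, each unspoiled worker contributes at least $p_wd_w/3=a_w/6$ to (1). Since $a(R)\ge9$, we get $f(R)\ge(9-8)/6>\varepsilon$. In the original units, (2) now gives $u_{def}(s)\ge\varepsilon\Lambda/2=E$. Such an assignment exists, so $E\le\mathrm{OPT}$.

Let $V$ be the largest value of $\mathrm{val}$ over all assignments, in the original units. By (2), $\mathrm{OPT}\le V$. If $V=0$, the preceding argument shows that the algorithm reaches Step 3, and the claims hold. Otherwise $u_mp_{\min}\le V\le U(m)$, so the loop includes a scale in $(V/640,\,V/320]$. By Proposition 5, the algorithm returns at that scale or a larger one. Hence

$$\mathrm{OPT}\le V<640\,\Lambda\le2^{21}E.\qquad∎$$

The theorem also has a purely combinatorial reading, obtained by taking perfect workers and an unlimited budget. Prescribe the left degrees of a bipartite graph, positive weights on its right vertices, and an integer $r$. Then $E$ determines, within an absolute constant factor, the largest neighborhood weight that any such graph can guarantee for all sets of $r$ left vertices.

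## 7 Conclusion

We have shown that adversarial task assignment with replication has a randomized constant-factor approximation for every budget and every number of attacked workers. This holds under the completion rule, and under voting with proficiencies at least 1/2. Three methods of choosing bundles suffice, and a linear program decides which workers use which method.

The constant is far too large to be a practical guarantee, and we report no experiments. We do not know whether the algorithm can be derandomized or whether an approximation scheme exists. The proof also does not cover proficiencies that vary from task to task, or attacked workers who submit false labels.
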